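# Continuous Families of Classifiers and Lower Bounds on Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds on sample size for a fixed, known input distribution. Suppose a class contains a continuous $d$-dimensional sphere of classifiers whose antipodal members disagree with probability at least $\alpha$. Then learning to accuracy $\epsilon\le c\alpha$ takes $\Omega(d/\epsilon)$ examples at any fixed positive rate of label noise, and $\Omega(d/(\epsilon\log(1/\epsilon)))$ examples without noise. For separating planes in $R^d$ and $\epsilon\le c$, the noise-free sample size is $\Theta(d/\epsilon)$ under every distribution that gives hyperplanes probability zero. No constant depends on the dimension or the distribution. We apply the bounds to neural networks with one tanh layer, under any input density.

**Key words** learning theory, sample complexity, similar classifiers, Borsuk–Ulam theorem, separating planes, neural networks.

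## 1 Introduction

Fix an input distribution $P$ and a class $G$ of classifiers with outputs in $\{0,1\}$. One member of $G$ is the target. For instance, $P$ could describe the recordings made by a heart monitor, and the target could mark those that show an arrhythmia. The rate of disagreement between two classifiers is
$$\rho(g,g')=P\{g(x)\ne g'(x)\}.$$

A learner receives $n$ independent inputs from $P$ with the target's outputs, each output flipped independently with probability $\eta\in[0,\frac12)$. The learner knows $P$, $G$, and $\eta$. It may be randomized, and it may return any classifier. We say that $n$ examples are *insufficient for accuracy $\epsilon$* if, for every learner, there is a target for which $\rho(\text{output},\text{target})>\epsilon$ with probability at least $\frac12$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

Bax [4] showed that VC error bounds [22] improve when each classifier has many similar classifiers, and he observed that classes suited to gradient descent have this property. He asked for bounds covering other classes and for better bounds on separating planes. We study how well such classes can generalize at best, under the distribution at hand.

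The classical lower bounds [9, 16] leave this question open, since they choose the input distribution to suit the class. For separating planes, lower bounds of order $d/\epsilon$ are known under the uniform distribution on a sphere [15] and under log-concave and related distributions [2, 3]. Those proofs compare disagreement with the angle between weight vectors. No such comparison holds with absolute constants for general distributions.

We use topology instead. For $d\ge1$ and $\alpha>0$, say that $G$ *contains a $d$-sphere of separation $\alpha$* if there is a map $w\mapsto g_w$ from $S^d$ to $G$, continuous with respect to $\rho$, such that
$$\rho(g_w,g_{-w})\ge\alpha\quad\text{for all } w. \tag{1}$$
This condition is often easy to check. Suppose $g_w(x)=1$ exactly when $f(w,x)\ge0$, where $f$ is continuous and odd in $w$, and $P\{f(w,x)=0\}=0$ for each $w$. Then dominated convergence gives continuity, and (1) holds with $\alpha=1$.

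Section 2 recalls how a large cluster of similar classifiers forces error. Section 3 proves that a $d$-sphere contains clusters of size exponential in $d$ at every scale below its separation. This gives the lower bounds for general classes (Theorem 2).

Section 4 treats separating planes without noise. We prove that order $d/\epsilon$ examples are necessary under every distribution that gives hyperplanes probability zero (Theorem 4). So each such distribution is as hard as the worst one, up to an absolute constant. Section 5 examines the tightness of these bounds and of Bax's. Section 6 treats neural networks.

## 2 Lower Bounds from Clusters

Call a set of classifiers an *$(r,s)$-cluster* if every two members satisfy $r<\rho\le s$. Here $s\le1$. The following use of Fano's inequality is standard [24].

Draw the target uniformly from an $(r,s)$-cluster of size $M$. The learner's output is within $r/2$ of at most one member. If $I$ is the mutual information between the target and the data, then
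$$\Pr\{\rho(\text{output},\text{target})>r/2\}\ge1-\frac{I+\ln2}{\ln M}. \tag{2}$$

For $\eta>0$, let
$$\kappa=(1-2\eta)\ln\frac{1-\eta}{\eta}.$$
The Kullback–Leibler divergence between the data distributions of targets $g$ and $g'$ is $n\kappa\rho(g,g')$. Hence
$$I\le n\kappa s. \tag{3}$$

For any $\eta$, including $0$, fix a member $g_0$ of the cluster. The data depend on the target $g$ only through the $n$ bits that record whether $g(x_i)\ne g_0(x_i)$. Each bit has mean at most $s$, so its entropy is at most $s\ln(e/s)$. Hence
$$I\le ns\ln(e/s). \tag{4}$$

If $M\ge16^d$ and $I\le d\ln2$, then the right side of (2) is at least $\frac12$. So we need clusters with $16^d$ members, with $r$ as small as we please, and with $s/r$ bounded independently of $d$.

## 3 Clusters in Continuous Families

Two earlier lines of work come close to supplying such clusters. The Borsuk–Ulam theorem bounds nonlinear widths from below [8], and in Hilbert space these widths bound entropy numbers from below [6]. This yields exponentially many separated classifiers, but it does not place them near each other.

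The width inequalities of Guth [10], Liokumovich et al. [14], Papasoglu [20], and Nabutovsky [18] are local, and the last three hold in general metric spaces. However, even the linear constants of [18] require $s/r$ to be of order $d$. That factor cancels the dependence on $d$ in (2) and (3). We prove a local bound in Hilbert space that needs only a constant ratio.

### 3.1 A Potential Function

Let $d\ge4$ and $\delta,R>0$. Let $Z$ be a nonempty finite subset of a Euclidean space, and let $\Delta$ be the largest number of points of $Z$ in an open ball of radius $R$. Set $a=(d-3)/2$ and $\tau=R^{-2a}$. For $z\in Z$, define
$$q_z(u)=\delta^2+|u-z|^2,\qquad b_z=q_z^{-a}.$$
The $b_z$ are smoothed Riesz kernels, familiar from the theory of $p$-plurisubharmonic functions [12].

For a $d$-dimensional subspace $V$, let $\mathrm{tr}_V$ denote the trace of a quadratic form restricted to $V$. Dropping the subscript $z$,
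$$\nabla b=-2aq^{-a-1}(u-z),$$
$$\nabla^2b=4a(a+1)q^{-a-2}(u-z)(u-z)^T-2aq^{-a-1}\,\mathrm{Id}.$$
Since $|u-z|^2\le q$ and $2a+2-d=-1$,
$$\mathrm{tr}_V\nabla^2b\le-\frac{2ab}{q},\qquad|\nabla b|^2\le\frac{4a^2b^2}{q}. \tag{5}$$

Now cut off the kernels. Choose a smooth function $F$ with $F=0$ on $(-\infty,\tau]$, with $F'=1$ on $[2\tau,\infty)$, and with $0\le F''\le2/\tau$. Then $0\le F'\le1$ and
$$t-2\tau\le F(t)\le\max(t-\tau,0).$$
Define the potential
$$U(u)=\sum_{z\in Z}F(b_z(u)).$$
A term and its derivatives vanish unless $b_z(u)>\tau$, which implies $|u-z|<R$. So at most $\Delta$ terms are active at any point.

By (5) and the chain rule,
$$\mathrm{tr}_V\nabla^2F(b)\le-\frac{2aF'(b)\,b}{q}+\frac{4a^2F''(b)\,b^2}{q}.$$
Let $q_*=(2\tau)^{-1/a}$. There are two kinds of active terms.

- If $b\ge2\tau$, then $q\le q_*$, $F'(b)=1$, and $F''(b)=0$. The right side is at most $-2aF(b)/q_*$.
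- If $\tau<b<2\tau$, then $q>q_*$. The right side is at most $32a^2\tau/q_*$, and $F(b)\le\tau$.

In both cases the right side is at most $(2a/q_*)[(16a+1)\tau-F(b)]$. Summing over active terms gives, for every point and every $V$,
$$\mathrm{tr}_V\nabla^2U\le\frac{2a}{q_*}\big[(16a+1)\tau\Delta-U\big]. \tag{6}$$
So wherever $U$ is large, its Hessian has fewer than $d$ positive eigenvalues.

### 3.2 The Topological Obstruction

Let $\iota$ be a linear isometry of a real Hilbert space with $\iota^2=\mathrm{Id}$, and let $L$ be its fixed subspace. Let $\phi$ be a continuous map from $S^d$ into the space with $\phi(-w)=\iota\phi(w)$. Suppose $Z$ is a finite $\iota$-invariant set with
$$\mathrm{dist}(\phi(w),Z)\le\delta\ \text{ for all } w,\qquad\mathrm{dist}(z,L)\ge R\ \text{ for all } z\in Z. \tag{7}$$

Orthogonal projection onto the span of $Z$ commutes with $\iota$ and does not increase distances to $Z$. So we may work in that span, which has finite dimension.

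Assume, for a contradiction, that
$$8d\,\Delta<\Big(\frac{R^2}{2\delta^2}\Big)^{a}. \tag{8}$$
Each $\phi(w)$ has some $z\in Z$ with $q_z(\phi(w))\le2\delta^2$. Therefore
$$U(\phi(w))\ge(2\delta^2)^{-a}-2\tau>(8d\Delta-2)\tau\ge(16a+1)\tau\Delta.$$
By Sard's theorem, $U$ has a regular value $\lambda$ strictly between $(16a+1)\tau\Delta$ and $(2\delta^2)^{-a}-2\tau$.

The set $W=\{U\ge\lambda\}$ is a compact $\iota$-invariant manifold with boundary, and it contains $\phi(S^d)$. By (7), $U$ vanishes on $L$. So $\iota$ acts freely on $W$, and $W/\iota$ is a compact flat manifold with boundary.

By (6), $\mathrm{tr}_V\nabla^2U<0$ throughout $W$, for all $V$. By compactness, this remains true after a $C^2$-small perturbation. Perturb $U$ on $W/\iota$, away from the boundary, so that its critical points are nondegenerate.

A critical point of $-U$ with index $d$ or more would give a $d$-dimensional subspace on which $\nabla^2U$ is positive definite. So all indices are at most $d-1$. The boundary is the top level set of $-U$, and it is regular. By Morse theory [17, §3], $W/\iota$ is homotopy equivalent to a CW complex of dimension at most $d-1$. (This step follows the argument of Sha [21] and Wu [23] for $p$-convex manifolds.)

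The double cover $W\to W/\iota$ is the pullback of $S^\infty\to RP^\infty$ under some map $W/\iota\to RP^\infty$. By cellular approximation, that map can be taken to have its image in $RP^{d-1}$. Hence there is a continuous map $\psi:W\to S^{d-1}$ with $\psi(\iota u)=-\psi(u)$.

Now $\psi\circ\phi$ is a continuous odd map from $S^d$ to $S^{d-1}$. The Borsuk–Ulam theorem says that no such map exists. So (8) is false, and we have proved the following.

**Lemma 1** *Let $d\ge4$, and let $\phi$ and $Z$ be as above, satisfying (7). Then some open ball of radius $R$ contains at least*
$$\frac1{8d}\Big(\frac{R}{\sqrt2\,\delta}\Big)^{d-3}$$
*points of $Z$.*

### 3.3 The Bounds for Classifiers

Suppose $G$ contains a $d$-sphere of separation $\alpha$, with $d\ge4$. Let $0<64r\le s\le\alpha$. View classifiers as points of $L^2(P)$, so that $\|g-g'\|^2=\rho(g,g')$.

Let $Z_0$ be a maximal subset of $\{g_w\}$ with all pairwise disagreements greater than $r$. It is finite by compactness, and each $g_w$ has disagreement at most $r$ with some member.

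In $L^2(P)\oplus L^2(P)$, let $\iota$ exchange the two coordinates. Put
$$\phi(w)=(g_w,g_{-w}),\qquad\delta=\sqrt{2r},\qquad R=\sqrt s/2.$$
Let $Z$ consist of the points of $Z_0\times Z_0$ within distance $\delta$ of $\phi(S^d)$. This set is $\iota$-invariant and satisfies the first condition in (7).

The fixed subspace $L$ is the diagonal. By (1), each $\phi(w)$ is at distance at least $\sqrt{\alpha/2}$ from it. So each $z\in Z$ has
$$\mathrm{dist}(z,L)\ge\sqrt{s/2}-\sqrt{s/32}\ge R.$$

By Lemma 1, some open ball of radius $R$ holds at least $(s/16r)^{(d-3)/2}/(8d)$ points of $Z$. Among these points, the number of distinct values taken by one of the two coordinates is at least the square root of this quantity. Those values belong to $Z_0$, and their pairwise squared distances are less than $4R^2=s$. This proves our first theorem.

**Theorem 1** *Suppose $G$ contains a $d$-sphere of separation $\alpha$ under $P$, with $d\ge4$. Whenever $0<64r\le s\le\alpha$, the class contains an $(r,s)$-cluster of size at least*
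$$\frac1{\sqrt{8d}}\Big(\frac{s}{16r}\Big)^{(d-3)/4}. \tag{9}$$

For $d\le3$, connectedness suffices. Fix $w_0$. The function $\rho(g_{w_0},g_w)$ takes every value in $[0,\alpha]$. Classifiers at which it equals $0,2r,4r,\ldots$, up to $s/2$, form an $(r,s)$-cluster of size at least $s/(4r)$.

For $d\ge4$, we have $(d-3)/4\ge d/16$ and $\sqrt{8d}\le2^d$. Hence there is an absolute constant $K\ge64$ such that, for every $d\ge1$ and every $0<r\le\alpha/K$, there is an $(r,Kr)$-cluster of size at least $16^d$. Take $r=2\epsilon$ and apply (2), (3), and (4).

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Suppose $G$ contains a $d$-sphere of separation $\alpha$ under $P$, and $0<\epsilon\le c\alpha$. Then $n$ examples are insufficient for accuracy $\epsilon$ if*
$$\eta>0\quad\text{and}\quad n\le\frac{cd}{\kappa\epsilon}. \tag{10}$$
*For every $\eta\in[0,\frac12)$, they are also insufficient if*
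$$n\le\frac{cd}{\epsilon\ln(1/\epsilon)}. \tag{11}$$

The theorem assumes no differentiability, no modulus of continuity, and no bound on VC dimension. The distribution enters only through continuity and $\alpha$.

## 4 Application to Separating Planes

Replace each input $x\in R^d$ by $(x,-1)\in R^{d+1}$. A separating plane then outputs 1 when $w\cdot x\ge0$. We allow arbitrary inputs in $R^{d+1}$, so the results also cover planes in a feature space.

Call $P$ *nondegenerate* if every proper linear subspace has probability zero. For the original inputs, this says that every hyperplane has probability zero. Under such a $P$, the planes form a $d$-sphere of separation 1, so Theorem 2 applies.

In this section we remove the logarithm from (11). Section 5 shows that continuity alone cannot do this, so the argument uses convexity.

### 4.1 Faces of Output Patterns

Let $X$ be a list of vectors in $R^{d+1}$ in *general position*: any $d+1$ or fewer are linearly independent. A *pattern* of $X$ is a list $\sigma$ of strict signs realized as $\sigma(x)=\mathrm{sign}(w\cdot x)$ for some $w$.

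A *face* of $\sigma$ is a set $A\subseteq X$ with $|A|\le d$ such that some $w$ has $w\cdot x=0$ on $A$ and $\mathrm{sign}(w\cdot x)=\sigma(x)$ off $A$. Let $f_j(\sigma)$ count the faces of size $j$, and let $f(\sigma)$ count all faces.

If $|X|\le d$, there are at most $2^d$ patterns, each with at most $2^d$ faces. If $|X|>d\ge1$, the weight vectors for $\sigma$ form the interior of a cone over a simple $d$-polytope. Our faces of size $j$ correspond to its faces of dimension $d-j$. The Dehn–Sommerville relations [25, §8.3] provide numbers $h_i=h_{d-i}\ge0$ such that
$$f_j=\sum_{i=0}^dh_i\binom{i}{d-j}. \tag{12}$$

By symmetry, the terms with $i\ge d/2$ make up at least half of this sum. Also, every face is contained in a face of size $d$. So
$$f\le2^df_d\le2^{d+1}f_j\qquad\text{for }\lfloor d/2\rfloor\le j\le d. \tag{13}$$

If $j\ge3d/5$ and $i\ge d/2$, then
$$\binom i{d-j+1}\Big/\binom i{d-j}=\frac{i-d+j}{d-j+1}\ge\frac1{10}.$$
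This gives an inequality of the type used by Nikulin [19]:
$$f_j\le20f_{j-1}\qquad\text{for }3d/5\le j\le d. \tag{14}$$

### 4.2 A Moment Bound

We use the deletion recurrence of Aronov, Matoušek, and Sharir [1]. We choose the exponent and the face size so that each dimension costs only a constant factor. Let $j(d)=\lfloor3d/5\rfloor$, and define
$$T_d(n)=\max_{|X|=n}\sum_\sigma f_{j(d)}(\sigma)^{3/2}.$$
We claim that
$$T_d(n)\le2\cdot900^d\binom nd\qquad\text{for }n\ge d. \tag{15}$$
This is clear when $d=0$ or $n=d$.

Let $n>d\ge1$ and $j=j(d)$. Fix $x\in X$. Let $X-x$ be the list of the other vectors, and let $X/x$ be the list of their projections onto $x^\perp$. The latter is in general position, with $d-1$ in place of $d$.

Each pattern of $X-x$ has one or two extensions to $X$. A face of an extension that avoids $x$ is a face of the original pattern.

Suppose there are two extensions, and let $E_+$ and $E_-$ be their sets of $j$-element faces that avoid $x$. Two weight vectors with opposite signs on $x$ have a positive combination in $x^\perp$. So the original pattern is a pattern of $X/x$, and every member of $E_+\cap E_-$ is one of its faces there. By convexity,
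$$|E_+|^{3/2}+|E_-|^{3/2}\le|E_+\cup E_-|^{3/2}+|E_+\cap E_-|^{3/2}.$$

Either $j=j(d-1)$, or $j=j(d-1)+1>3(d-1)/5$. In the second case, apply (14) to $X/x$. Let $f_j^x$ count the $j$-element faces that contain $x$. Since $20^{3/2}<90$, both cases give
$$\sum_\sigma\big(f_j(\sigma)-f_j^x(\sigma)\big)^{3/2}\le T_d(n-1)+90\,T_{d-1}(n-1).$$

The average of $f_j^x$ over $x$ is $jf_j/n$, and $(1-j/n)^{3/2}\ge1-0.9d/n$. Average over $x$, then use Jensen's inequality and induction:
$$\Big(1-\frac{0.9d}n\Big)T_d(n)\le2\cdot900^d\left[\binom{n-1}d+\frac1{10}\binom{n-1}{d-1}\right].$$
The bracket equals $(1-0.9d/n)\binom nd$. This proves (15).

Combining (13) and (15), every $X$ in general position, with $d\ge1$, satisfies
$$\sum_\sigma f(\sigma)^{3/2}\le C^d\left(1+\binom{|X|}d\right). \tag{16}$$

### 4.3 Dissimilar Patterns

Let $|X|=n>d\ge1$, and let $k$ be an integer with $d\le k\le n$. We use random sampling, in the manner of Clarkson and Shor [5], to find many patterns with more than $k$ pairwise disagreements.

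A *vertex* is a unit vector $v$ orthogonal to $d$ members of $X$. Denote the set of those members by $A(v)$. There are $2\binom nd$ vertices. An input $x$ *separates* $v$ and $v'$ if $(v\cdot x)(v'\cdot x)<0$. Call two vertices *close* if at most $k$ inputs separate them.

For $Y\subseteq X$, call $v$ a *corner* of a pattern $\sigma$ of $Y$ if $A(v)\subseteq Y$ and $v$ has the signs $\sigma$ on the rest of $Y$. Then $A(v)$ is a face of $\sigma$. So $\sigma$ has at most $2f(\sigma)$ corners.

Form $Y$ by keeping each input independently with probability $p=d/(2k)$. Note that $p^d\binom nd\ge(n/2k)^d\ge2^{-d}$. By (16), there is an absolute constant $C_1$ with
$$\mathrm E\sum_{\sigma\text{ of }Y}f(\sigma)^{3/2}\le C_1^d\,p^d\binom nd. \tag{17}$$

Set $\Lambda=(2^{d+2}C_1^d)^2$. Call $v$ *wild* if, with probability greater than $2^{-d-1}$, it is a corner of a pattern of $Y\cup A(v)$ with more than $\Lambda$ faces. Otherwise call it *tame*.

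Conditioned on containing $A(v)$, the set $Y$ is distributed as $Y\cup A(v)$. Therefore
$$\#\{\text{wild vertices}\}\cdot p^d\,2^{-d-1}\le\mathrm E\sum_{f(\sigma)>\Lambda}2f(\sigma)\le2\Lambda^{-1/2}C_1^d\,p^d\binom nd.$$
So at most $\binom nd$ vertices are wild, and at least $\binom nd$ are tame.

Let $v$ be tame, and let $v'$ be close to $v$. Since $p\le\frac12$, the probability that no member of $Y$ separates them is at least $(1-p)^k\ge4^{-pk}=2^{-d}$. So, with probability at least $2^{-d-1}$, both of the following hold.

1. No member of $Y$ separates $v$ and $v'$.
2. Every pattern of $Y\cup A(v)$ with corner $v$ has at most $\Lambda$ faces.

Suppose they hold. On $Y\cup A(v)\cup A(v')$, the vector $v+v'$ is orthogonal only to the members of $A(v)\cap A(v')$. A small generic perturbation of $v+v'$ therefore gives a pattern of this set with both $v$ and $v'$ as corners.

Each face of that pattern, intersected with $Y\cup A(v)$, is a face of its restriction to $Y\cup A(v)$. The restriction has corner $v$. So the pattern has at most $2^d\Lambda$ faces.

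Let $\Pi$ count the ordered close pairs of tame vertices, including the pairs $(v,v)$. The probability that $Y$ contains $A(v)\cup A(v')$ is at least $p^{2d}$. Conditioning as before and using (17),
$$\Pi\,p^{2d}\,2^{-d-1}\le\mathrm E\sum_{f(\sigma)\le2^d\Lambda}4f(\sigma)^2\le4(2^d\Lambda)^{1/2}C_1^d\,p^d\binom nd.$$
Hence $\Pi\le C^dp^{-d}\binom nd$.

By Turán's theorem, there is a set of tame vertices, no two of them close, of size at least
$$\binom nd^2\Big/\,\Pi\ \ge\ C^{-d}p^d\binom nd\ \ge\ \Big(\frac{n}{2Ck}\Big)^d.$$
Perturb each of these vertices to obtain a pattern of $X$. Two such patterns disagree on every input that separates their vertices. We record the result, which is trivial when $n=d$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For any $n$ inputs in general position in $R^{d+1}$ and any integer $k$ with $1\le d\le k\le n$, separating planes produce at least $(cn/k)^d$ patterns with more than $k$ disagreements between each pair.*

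### 4.4 The Bound Without Noise

Let $P$ be nondegenerate, and let $\epsilon\le\frac14$. A sample from $P$ is almost surely in general position. By the VC theorem [22], for large $N$ there is such a sample of size $N$ on which the disagreement rate of every pair of planes is within $\epsilon$ of its true value.

Apply Theorem 3 to this sample with $k=\lceil3\epsilon N\rceil$. We obtain at least $(c_1/\epsilon)^d$ planes with pairwise disagreement greater than $2\epsilon$, where $c_1$ is an absolute constant.

The last step is Long's counting argument [15]. Draw the target uniformly from these planes, and condition on the $n\ge d$ training inputs and the learner's random choices. By Cover's formula [7], planes label the inputs in at most
$$2\sum_{i=0}^d\binom{n-1}i\le2\Big(\frac{en}d\Big)^d$$
ways. Each labeling leads to one output, and each output is within $\epsilon$ of at most one target. So the learner succeeds with probability at most
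$$2\Big(\frac{en\epsilon}{c_1d}\Big)^d. \tag{18}$$

This is at most $\frac14$ when $n\le c_1d/(8e\epsilon)$. If $\epsilon\le c_1/(8e)$, then $n=d$ is in this range, and having fewer examples cannot help.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$, let $P$ be any nondegenerate distribution on $R^{d+1}$, and let $0<\epsilon\le c$. Then there are at least $(c/\epsilon)^d$ separating planes with pairwise disagreement greater than $2\epsilon$. Moreover, $n\le cd/\epsilon$ noise-free examples are insufficient to learn separating planes to accuracy $\epsilon$.*

## 5 Analysis

We now compare the lower bounds with what can be achieved.

**Separating planes.** A class of VC dimension $d+1$ can be learned to accuracy $\epsilon$, at any fixed confidence, from $O(d/\epsilon)$ noise-free examples under any distribution [11]. So Theorem 4 is tight for each nondegenerate distribution. In particular, complete knowledge of such a distribution saves at most a constant factor in the worst case over targets.

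**Neighbor bounds.** The three theorems of Bax [4] replace the growth function by a smaller factor. That factor is either the size of a $k$-disagreement covering, or the growth function divided by a guaranteed size for $k$-disagreement neighborhoods.

Patterns with more than $2k$ disagreements have disjoint neighborhoods. So by Theorem 3, for $d\le k\le n/2$, the factor for separating planes is at least $(cn/k)^d$ on every input set in general position.

This order is attained. The patterns with a given output on one fixed input have VC dimension at most $d$, since otherwise they and their complements would shatter $d+2$ inputs. Haussler's packing bound [13] then gives a covering of size at most $2e(d+1)(2en/k)^d$. Thus the best factor these methods can give is $(\Theta(n/k))^d$.

**General classes with noise.** The order of (10) cannot be improved in general for $\frac14\le\eta<\frac12$, where $\kappa$ has order $(1-2\eta)^2$. Take planes through the origin, with inputs uniform on $S^d$. The disagreement $\theta(w,w')$ is the angle between $w$ and $w'$ divided by $\pi$.

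Let the learner minimize in-sample error over a maximal $\epsilon$-separated set $Q\subset S^d$. For $j\ge2$, at most $(Cj)^d$ members of $Q$ have distance between $j\epsilon$ and $(j+1)\epsilon$ from the target. By Bernstein's inequality, each does as well in sample as the member nearest the target with probability at most $\exp(-cn(1-2\eta)^2j\epsilon)$. Summing over $j$ shows that $Cd/((1-2\eta)^2\epsilon)$ examples give accuracy $2\epsilon$ with probability at least $\frac34$.

**General classes without noise.** The logarithm in (11) cannot simply be deleted. Keep $\theta$ and $Q$ as above. Choose a continuous partition of unity $\{\varphi_v\}_{v\in Q}$ with $\varphi_v(w)>0$ only if $\theta(v,w)<\epsilon$. Color $Q$ so that distinct points within distance $6d\epsilon$ have different colors. A greedy coloring needs a number of colors $q$ that depends only on $d$. Suppose $\epsilon\le1/(qd)$.

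With probability $\frac12$, let the input be uniform on $S^d$, and let $g_w$ classify it by the plane $w$. Otherwise let the input be a uniform pair $(j,t)\in\{1,\ldots,q\}\times[0,1]$, and set
$$g_w(j,t)=1\quad\text{exactly when}\quad t<\epsilon q\sum_{v\text{ of color }j}\varphi_v(w).$$
These classifiers form a $d$-sphere of separation $\frac12$. Positive inputs of the second kind have probability $\epsilon/2$ under every target. So $\rho(g_w,g_v)\le\theta(w,v)/2+\epsilon$.

Given $C/\epsilon$ examples, the following both happen with probability at least $\frac34$.

1. The learner of [11], run on inputs of the first kind with accuracy $d\epsilon$, locates the target $w$ to within $2d\epsilon$.
2. A positive input of the second kind reveals the color of some $v\in Q$ with $\theta(v,w)<\epsilon$.

The point $v$ is within $3d\epsilon$ of the estimated location, so its color identifies it. The classifier $g_v$ has accuracy $3\epsilon/2$. The number of examples has no factor of $d$.

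## 6 Discussion

The bounds apply to neural networks under every input distribution on $R^D$ that has a density. Consider networks that threshold
$$f(w,x)=\sum_{j=1}^{\ell}2^j\tanh(w_j\cdot x),\qquad\ell D\ge2.$$
The output weights are frozen, and $w=(w_1,\ldots,w_\ell)$ ranges over a sphere of any radius about the origin. The function $f$ is continuous and odd in $w$.

To see that $f(w,\cdot)$ is not identically zero, choose $x$ with $\beta=\max_j|w_j\cdot x|>0$. In $f(w,tx)$, the terms that attain this maximum add up to $\tanh(\beta t)$ times a signed sum of distinct powers of two. That sum is not zero. So there is a pole at $t=i\pi/(2\beta)$, where the other terms are regular.

A nonzero analytic function vanishes on a set of measure zero. Hence these networks form an $(\ell D-1)$-sphere of separation 1. By Theorem 2, learning them with noise to accuracy $\epsilon\le c$ takes $\Omega(\ell D/(\kappa\epsilon))$ examples, however small the hidden weights are.

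With free output weights, the noise can be dropped. Networks with $2\ell$ hidden units compute
$$\frac1t\sum_{j=1}^\ell\big[\tanh(jx_1+t\,w_j\cdot x)-\tanh(jx_1)\big].$$
As $t\to0$, this tends to $\sum_j(w_j\cdot x)\,\mathrm{sech}^2(jx_1)$. The $\ell D$ features $x_i\,\mathrm{sech}^2(jx_1)$ are analytic, and their poles show that they are linearly independent. So their joint distribution is nondegenerate, and every plane in this feature space is a $\rho$-limit of networks.

Replace the finitely many targets of Section 4.4 by nearby networks. Choose them so that they remain more than $2\epsilon$ apart and, with probability at least $\frac34$, no training label changes. By (18), $\Omega(\ell D/\epsilon)$ noise-free examples are necessary for $\epsilon\le c$.

Two questions remain open. We do not know the best exponent in Theorem 1, and in particular whether every $d$-sphere of separation 1 contains $(c/\epsilon)^d$ classifiers with pairwise disagreement above $\epsilon$. Nor do we know how much of the logarithm in (11) is needed.

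Bax showed that similar classifiers make a class less costly than its growth function suggests. The results here limit that saving. With noisy labels, a class that contains a well-separated continuous $d$-sphere needs at least order $d/\epsilon$ examples under the distribution at hand.

## References

[1] Aronov, B., Matoušek, J., and Sharir, M. (1994). On the sum of squares of cell complexities in hyperplane arrangements. *Journal of Combinatorial Theory A*, 65, 311-321.

[2] Balcan, M.-F., and Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. *Conference on Learning Theory*.

[3] Balcan, M.-F., and Zhang, H. (2017). Sample and computationally efficient learning algorithms under s-concave distributions. *Advances in Neural Information Processing Systems*, 30.

[4] Bax, E. (1997). Similar classifiers and VC error bounds. Technical report, California Institute of Technology.

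[5] Clarkson, K. L., and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4, 387-421.

[6] Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 607-648.

[7] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326-334.

[8] DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 469-478.

[9] Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 247-261.

[10] Guth, L. (2017). Volumes of balls in Riemannian manifolds and Uryson width. *Journal of Topology and Analysis*, 9, 195-219.

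[11] Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17 (38), 1-15.

[12] Harvey, F. R., and Lawson, H. B. (2013). p-convexity, p-plurisubharmonicity and the Levi problem. *Indiana University Mathematics Journal*, 62, 149-169.

[13] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 217-232.

[14] Liokumovich, Y., Lishak, B., Nabutovsky, A., and Rotman, R. (2022). Filling metric spaces. *Duke Mathematical Journal*, 171, 595-632.

[15] Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1556-1559.

[16] Massart, P., and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34, 2326-2366.

[17] Milnor, J. (1963). *Morse Theory*. Princeton University Press.

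[18] Nabutovsky, A. (2022). Linear bounds for constants in Gromov's systolic inequality and related results. *Geometry and Topology*, 26, 3123-3142.

[19] Nikulin, V. V. (1981). On the classification of arithmetic groups generated by reflections in Lobachevsky spaces. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 45, 113-142.

[20] Papasoglu, P. (2020). Uryson width and volume. *Geometric and Functional Analysis*, 30, 574-587.

[21] Sha, J.-P. (1986). p-convex Riemannian manifolds. *Inventiones Mathematicae*, 83, 437-447.

[22] Vapnik, V. N., and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264-280.

[23] Wu, H. (1987). Manifolds of partially positive curvature. *Indiana University Mathematics Journal*, 36, 525-548.

[24] Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1564-1599.

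[25] Ziegler, G. M. (1995). *Lectures on Polytopes*. New York: Springer-Verlag.
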